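# Online Facility Location with Multiple Advice: The Price of Near-Optimal Service

Claude

*Autonomous unpublished manuscript*

## Abstract

Advice can free online facility location from any dependence on the number of clients. Given advice sets with union $\mathcal S$, known algorithms come within a logarithmic factor of the best solution that uses only suggested facilities. We ask how closely one can match the *service* cost of that solution, and at what price in facilities. We give an algorithm that loses a factor $1+\varepsilon$ on the service cost and a factor $(\ln\frac1\varepsilon+10)(1+\ln|\mathcal S|)$ on the facility cost. We prove that every online algorithm, whatever its running time, needs a factor $(\ln\frac1\varepsilon-o(1))\ln|\mathcal S|$. Randomization is essential. Deterministic algorithms achieve a logarithmic facility factor for every service factor above $2$, but at $2$ or below they cannot improve on opening all of $\mathcal S$.

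## 1 Introduction

Facility location is a basic model of clustering in which the number of clusters is paid for rather than prescribed. In its online version [Meyerson, 2001], clients arrive one at a time and must be assigned to an open facility at once. Each facility costs $f$, and each client costs its distance to the facility that serves it. The best competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$ [Fotakis, 2008].

Almanza, Chierichetti, Lattanzi, Panconesi and Re [2021] showed how to escape this bound with multiple advice. Their algorithm TAKEHEED receives sets $\mathcal S_1,\dots,\mathcal S_k$ of suggested facilities and competes with the best subset $F$ of their union $\mathcal S$. Write $m=|\mathcal S|$, and let $C(F)$ be the service cost of $F$. Their analysis bounds the expected cost by
$$(8\log_2 m+1)\,f|F|+(544\log_2 m+1)\,C(F).$$

The two terms play different roles. The first is the cost of finding the right facilities, while the second grows with every client. When clusters are large the second term dominates, and even a constant factor on it can cancel the benefit of good advice. So we ask: *if we insist on a factor $1+\varepsilon$ on the service cost, what factor must we accept on the facility cost?*

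By analogy with learning from experts, one might expect $(\log m)/\varepsilon$. The true dependence on $\varepsilon$ is exponentially better, and we determine it together with its leading constant. Our algorithm, HEARKEN, has expected cost at most
$$\left(\ln\tfrac1\varepsilon+10\right)(1+\ln m)\,f|F|+(1+\varepsilon)\,C(F)$$
for all $F\subseteq\mathcal S$ simultaneously. It can be made robust to bad advice, and it extends to advice that arrives with the clients.

Our main technical result is a matching lower bound. Every randomized algorithm with service factor $1+\varepsilon$ has facility factor at least
$$\left(\ln\tfrac1\varepsilon-o(1)\right)\ln m.$$
This holds even if the algorithm has unlimited running time and may open facilities outside $\mathcal S$. Offline, a factor $\ln\frac1\varepsilon$ arises only from computational hardness. Online it is unconditional, and it multiplies $\ln m$ with no loss.

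Two further results explain this trade-off. First, the factor $\ln\frac1\varepsilon$ is the price of picking and mixing suggested facilities. Against the best of $k$ equally large advice sets, each taken as a whole, service factor exactly $1$ is possible with facility factor $2+2\ln k$. Second, deterministic algorithms have a sharp threshold. Their best facility factor is $O(\varepsilon^{-2}\log m)$ at service factor $2+\varepsilon$, and exactly $m$ at every service factor in $[1,2]$.

**Related Work.** We survey the closest results and the ideas that we borrow.

*Facility Location.* Guarantees with separate facility and service factors are standard offline. Jain et al. [2002], building on Guha and Khuller [1999] and Feige [1998], showed under a complexity assumption that the pair $(\gamma,1+2e^{-\gamma})$ cannot be beaten in polynomial time. See Byrka and Aardal [2010] and Hajiaghayi et al. [2026] for matching algorithms. The clients in each round of our lower bound form a partition system in the sense of Lund and Yannakakis [1994] and Feige [1998].

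*Online Setting.* Multiplicative updates followed by threshold rounding are the standard approach to online covering [Alon et al., 2009, Buchbinder and Naor, 2009]. Hebbar et al. [2026] combine a limited amount of rounding with a backup solution, as we do, in a model where a sample of the input is known. Borst and Venzin [2025] give a deterministic algorithm for prize-collecting set cover with factor $1$ on the penalties and a factor linear in the number of sets.

For online set cover with $m$ sets and $n$ elements, Korman [2004] proved a conditional $\Omega(\log m\log n)$ lower bound for polynomial-time algorithms. Our use of copies of the sets that gradually become useless goes back to that work. Unconditional randomized bounds are recent: $\Omega(\sqrt m)$ by Doron-Arad and Naor [2026], and $\Omega(\log m\log n/(\log\log m+\log\log n))$ by Levin [2026]. We need a bound that tolerates uncovered elements and does not lose even a constant factor, and we prove it directly.

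*Online algorithms with learned advice.* Mahdian et al. [2012] showed how to merge two facility location algorithms, which is how we obtain robustness. Our algorithm for the best single advice set combines lazy switching between experts [Blum and Burch, 2000] with the observation of Bhaskara et al. [2023] that the better of two sampled experts has regret independent of the horizon.

*Online Facility Location with learned advice.* Anand et al. [2022] obtained a fractional $O(\log k)$-competitive algorithm when each client arrives with $k$ suggestions. Lattanzi et al. [2026] showed how to round fractional solutions online, with constant loss for uniform costs. Our procedure ANCHOR is a rounding of this kind, in the pointwise form that we need. These works bound the overall competitive ratio and do not give a service factor close to $1$.

## 2 Preliminaries

An instance consists of a metric space $(X,d)$, a facility cost $f>0$, and a sequence $\mathcal P$ of $n$ clients in $X$. When a client arrives, the algorithm may open facilities at any points of $X$, and must then assign the client to an open facility. It pays $f$ per facility, plus the distance from each client to its facility. The sequence does not depend on the algorithm's coins. The offline optimum is denoted by $\mathrm{OPT}$.

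The advice consists of finite nonempty sets $\mathcal S_1,\dots,\mathcal S_k\subseteq X$. We call the $m$ points of their union $\mathcal S$ *sites*. For nonempty $F\subseteq\mathcal S$, let $C(F)=\sum_{p\in\mathcal P}d(p,F)$.

**Definition 2.1.** *An algorithm is $(\alpha,\beta)$-competitive if, for every $\mathcal P$ and every nonempty $F\subseteq\mathcal S$, its expected cost is at most $\alpha f|F|+\beta\,C(F)$. We call $\alpha$ the facility factor and $\beta$ the service factor.*

For example, opening all sites is $(m,1)$-competitive.

Balls contain only sites: $B(p,r)=\{s\in\mathcal S:d(p,s)\le r\}$. For a vector $y$ indexed by the sites, $y(D)=\sum_{s\in D}y_s$. The distance between two sets is the least distance between their points, and $a^+=\max(a,0)$.

## 3 The Online Algorithm and Its Analysis

The algorithm starts from a weight $w_s$ for each site, which expresses how much we trust it.

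**Theorem 3.1.** *Let $\varepsilon\in(0,1]$ and $w\in(0,1]^{\mathcal S}$. There is a randomized online algorithm that opens only sites and whose expected cost is, for every nonempty $F\subseteq\mathcal S$, at most*
$$(1+\varepsilon)\,C(F)+\left(\ln\tfrac1\varepsilon+10\right)f\Big(w(\mathcal S)+\sum_{c\in F}\ln\frac1{w_c}\Big).$$
*In particular, with $w\equiv1/m$ it is $\big((\ln\frac1\varepsilon+10)(1+\ln m),\,1+\varepsilon\big)$-competitive.*

Another choice of $w$ protects against large, useless advice sets. It removes the factor $\log\log n$ paid by the algorithm BUCKETHEED of Almanza et al. [2021].

**Corollary 3.1.1.** *There is an online algorithm whose expected cost is, for every $i$ and every nonempty $F\subseteq\mathcal S_i$, at most*
$$(1+\varepsilon)\,C(F)+\left(\ln\tfrac1\varepsilon+10\right)\big(1+\ln k+\ln|\mathcal S_i|\big)f|F|.$$

We can also insure against all the advice being bad, without changing the leading constant.

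**Corollary 3.1.2.** *There is a $\big((\ln\frac1\varepsilon+O(1))(1+\ln m),\,1+\varepsilon\big)$-competitive algorithm whose expected cost is also $O\big(\frac{\log n}{\varepsilon\log\log n}\big)\cdot\mathrm{OPT}$.*

HEARKEN keeps deterministic weights $y$ on the sites. Each client raises the weights around it until some ball centered at it has weight at least $1$. A site opens when its weight crosses a random threshold. In case no site of the ball opens, the algorithm also maintains a small set $G$ of *anchors*. Throughout, $L=\ln(15/\varepsilon)$ and $\gamma=L+2$ unless stated otherwise.

---
**Algorithm 1** HEARKEN

1. Set $y\leftarrow w$, $u\leftarrow0$ and $G\leftarrow\emptyset$. Draw independent exponential variables $\tau_s$ of mean $1$, for $s\in\mathcal S$.
2. When a client $p$ arrives, let $\rho_p\leftarrow$ RAISE$(p)$ and call ANCHOR$(p,\rho_p)$.
3. Open every site $s$ with $Ly_s\ge\tau_s$, and assign $p$ to the nearest open facility.

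---
**Algorithm 2** RAISE$(p)$

1. Let $\rho$ be the least $r\ge0$ with $\sum_{s\in B(p,r)}y_s\,e^{(r-d(p,s))/(\gamma f)}\ge1$.
2. Set $y_s\leftarrow y_s\,e^{(\rho-d(p,s))^+/(\gamma f)}$ for every site $s$, and return $\rho$.

---

The vector $u\le y$ records the weight that has already been used to pay for anchors.

---
**Algorithm 3** ANCHOR$(p,\rho)$, called only when $y(B(p,\rho))\ge1$

1. Let $A=B(p,2\rho)$. If $u(A)>1/2$, return.
2. Increase $u$ on $B(p,\rho)$, keeping $u\le y$, until $u(A)=1$.
3. Among the pairs $x\in A$, $r\ge0$ with $u(A\cap B(x,r))>1/2$, choose one with the least $r$. Open $x$ and add it to $G$.

---

Each client takes $\mathrm{poly}(m)$ operations on real numbers.

### 3.1 Algorithm Analysis

We state the steps of the analysis here and prove them in the Supplementary Material. The first two lemmas hold for every $\gamma>0$.

**Lemma 3.2.** *Let $y$ be the weights just after* RAISE$(p)$, *and let $\Delta_p$ be the increase of $y(\mathcal S)$ in this call. Then:*

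*(i) $y(B(p,\rho_p))\ge1$, while $y(B(p,r))\le1$ for all $r<\rho_p$, and no weight exceeds $1$;*

*(ii) $\gamma f\Delta_p\le\int_0^{\rho_p}y(B(p,r))\,dr$.*

The radii can be compared with any solution, with no loss on its service cost.

**Lemma 3.3.** *For every nonempty $F\subseteq\mathcal S$, we have $\sum_p\rho_p\le C(F)+\gamma f\sum_{c\in F}\ln(1/w_c)$.*

Next, anchors are few and never far away.

**Lemma 3.4.** *At all times $|G|\le2y(\mathcal S)$. After a call* ANCHOR$(p,\rho)$, *we have $d(p,G)\le14\rho$.*

It remains to pay for a client with little more than $\rho_p$. Consider a radius at which its ball has weight $x\le1$. Per unit of radius, raising the weights costs $x$. The probability that the ball has no open site is at most $e^{-Lx}\le1-x+e^{-L}$. The two costs add up to barely more than $1$.

**Lemma 3.5.** *The expected service cost of $p$ is at most $(1+14e^{-L})\rho_p-\gamma f\Delta_p$.*

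Theorem 3.1 follows by summing over the clients.

### 3.2 Three Variants

The advice need not be known in advance. In the model of Anand et al. [2022], with integral suggestions, we obtain the following.

**Theorem 3.6.** *Let $\varepsilon\in(0,1]$, and suppose that each client $p$ arrives with a nonempty set $\mathcal S_p$ of at most $k$ suggested facilities. There is an online algorithm whose expected cost is, for every choice of $c(p)\in\mathcal S_p$, at most*
$$(1+\varepsilon)\sum_pd(p,c(p))+\left(\ln\tfrac1\varepsilon+10\right)\ln\left(1+\tfrac{15k}\varepsilon\right)f\,\big|\{c(p):p\in\mathcal P\}\big|.$$

If the benchmark must follow one advice set in full, the trade-off disappears.

**Theorem 3.7.** *If $|\mathcal S_i|\le\ell$ for all $i$, there is an online algorithm of expected cost at most $\min_iC(\mathcal S_i)+2(1+\ln k)f\ell$.*

Finally, we can do without randomness if facilities may be opened at clients.

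**Theorem 3.8.** *For every $\varepsilon\in(0,1]$ there is a deterministic $\big(O(\varepsilon^{-2}(1+\ln m)),\,2+\varepsilon\big)$-competitive algorithm.*

## 4 Lower Bounds

Both of our lower bounds allow the algorithm to know the metric, to open facilities anywhere, and to use unlimited time. The first matches Theorem 3.1.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/8]$. Put $\Lambda=1+\ln\frac1\varepsilon$ and $q=\lceil2\Lambda^2/\delta^3\rceil$. If $\ln m\ge9\Lambda\delta^{-4}(\ln q)^2$, then there is a metric space with $m$ sites on which every randomized $(\alpha,1+\varepsilon)$-competitive algorithm has*
$$\alpha\ge\left(\ln\tfrac1\varepsilon-9\delta\Lambda\right)\ln m.$$

Let $\alpha^*(\varepsilon,m)$ be the best facility factor achievable with service factor $1+\varepsilon$ on all instances with $m$ sites. Since $\delta$ is arbitrary, Theorems 3.1 and 4.1 give the following.

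**Corollary 4.1.1.** *For fixed $\varepsilon\in(0,1)$ and $m\to\infty$,*
$$\ln\tfrac1\varepsilon-o(1)\le\frac{\alpha^*(\varepsilon,m)}{\ln m}\le\ln\tfrac1\varepsilon+10+o(1).$$
*If instead $\varepsilon\to0$ with $\ln\frac1\varepsilon=o\big(\ln m/(\ln\ln m)^2\big)$, then $\alpha^*(\varepsilon,m)=(1+o(1))\ln\frac1\varepsilon\,\ln m$.*

The difficulty is that an unbounded algorithm can always compute a small set of sites that serves all past clients perfectly. We make such solutions expire quickly. Sites are organized in groups and carry colors. A small perfect solution for a group must use sites of one color. In every round, groups merge and their colors are shifted at random, so restoring a perfect solution requires many new sites.

Individual sites expire much more slowly. Keeping $z$ useful sites per planted facility costs about $z\ln m$ per planted facility in total. Their colors are uncoordinated, so they miss a fraction of about $e^{-z}$ of the clients. The best choice turns out to be $z=\ln\frac1\varepsilon$.

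The second bound shows that the service factor in Theorem 3.8 cannot be lowered to $2$.

**Theorem 4.2.** *For every $m\ge1$ and $\xi>0$, there is a metric space with $m$ sites on which every deterministic $(\alpha,2)$-competitive algorithm has $\alpha\ge(1-4\xi)m$.*

## 5 Conclusion

The logarithmic loss in online facility location with multiple advice can be moved entirely onto the facility cost. Matching the service cost within $1+\varepsilon$ then requires a facility factor asymptotic to $\ln\frac1\varepsilon\,\ln m$, and without randomization it requires the factor $m$.

For fixed $\varepsilon$, our bounds leave an additive gap of $10$ in the coefficient of $\ln m$. We have not treated non-uniform facility costs. Our lower bounds use general metrics, and Euclidean instances may admit a better trade-off.

# Supplementary Material

## A Properties of Algorithm HEARKEN

PROOF OF LEMMA 3.2. Let $\phi(r)$ be the sum in line 1 of RAISE. This function is nondecreasing, right-continuous and unbounded. Hence $\rho_p$ exists, and $y(B(p,\rho_p))=\phi(\rho_p)\ge1$. If $\rho_p>0$, the sites at distance less than $\rho_p$ have total new weight $\lim_{r\uparrow\rho_p}\phi(r)\le1$. No other weight changes, so (i) follows.

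For (ii), put $t_s=(\rho_p-d(p,s))^+/(\gamma f)$. The weight of $s$ increased by $y_s(1-e^{-t_s})\le y_st_s$. Therefore
$$\gamma f\Delta_p\le\sum_sy_s(\rho_p-d(p,s))^+=\int_0^{\rho_p}y(B(p,r))\,dr.\qquad\square$$

PROOF OF LEMMA 3.3. The weight of a site $c$ starts at $w_c$ and never exceeds $1$. Thus $\sum_p(\rho_p-d(p,c))^+\le\gamma f\ln(1/w_c)$. Now sum the inequality $\rho_p\le d(p,F)+\sum_{c\in F}(\rho_p-d(p,c))^+$ over all clients. $\square$

PROOF OF LEMMA 3.4. Line 2 of ANCHOR can be carried out because $y(B(p,\rho))\ge1$. Each execution adds at least $1/2$ to $u(\mathcal S)$, which is at most $y(\mathcal S)$. This proves the first claim.

For the second, we show the following invariant:
$$\text{every }D\subseteq\mathcal S\text{ with }u(D)>1/2\text{ satisfies }d(D,G)\le3\operatorname{diam}D.$$
It holds initially. Consider a call that reaches line 3 and chooses $(x,r)$, and a set $D$ with $u(D)>1/2$ after the call.

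- If $D$ misses $B(p,\rho)$, then $u(D)$ has not changed, and the invariant persists.
- If $D\subseteq A$, then any point of $D$ with radius $\operatorname{diam}D$ is a candidate in line 3, so $r\le\operatorname{diam}D$. The sets $D$ and $A\cap B(x,r)$ each carry more than half of $u(A)=1$, so they intersect. Hence $d(D,x)\le\operatorname{diam}D$.
- Otherwise $D$ has a point within $\rho$ of $p$ and a point farther than $2\rho$ from $p$. Then $\operatorname{diam}D>\rho$ and $d(D,x)\le3\rho$.

After any call, $u(A)>1/2$ and $\operatorname{diam}A\le4\rho$. Hence $d(p,G)\le2\rho+12\rho$. $\square$

PROOF OF LEMMA 3.5. The weights do not depend on the thresholds. Let $x(r)=y(B(p,r))$ after RAISE$(p)$. The service cost of $p$ exceeds $r$ with probability at most $e^{-Lx(r)}$, and it never exceeds $14\rho_p$.

For $r<\rho_p$ we have $x(r)\le1$, so convexity gives $e^{-Lx(r)}\le1-x(r)+e^{-L}$. For $r\ge\rho_p$ we have $x(r)\ge1$. The expected service cost is therefore at most
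$$\int_0^{\rho_p}(1-x(r))\,dr+14e^{-L}\rho_p.$$
Apply Lemma 3.2(ii). $\square$

### A.1 Proof of Theorem 3.1

Let $Y=w(\mathcal S)+\sum_p\Delta_p$ be the final total weight. A site crosses its threshold with probability at most $L$ times its final weight, and there are at most $2Y$ anchors. So the expected facility cost is at most $\gamma fY$.

By Lemmas 3.5 and 3.3, the expected total cost is at most
$$\gamma f\,w(\mathcal S)+\left(1+\tfrac{14\varepsilon}{15}\right)\sum_p\rho_p\le(1+\varepsilon)C(F)+(1+\varepsilon)\gamma f\Big(w(\mathcal S)+\sum_{c\in F}\ln\frac1{w_c}\Big).$$
Finally, $(1+\varepsilon)\gamma\le\ln\frac1\varepsilon+\frac1e+2(\ln15+2)<\ln\frac1\varepsilon+10$. $\square$

## B Robustness

PROOF OF COROLLARY 3.1.1. Apply Theorem 3.1 with $w_s=\max_{i:\,s\in\mathcal S_i}1/(k|\mathcal S_i|)$. These weights satisfy $w(\mathcal S)\le1$. $\square$

PROOF OF COROLLARY 3.1.2. We use two known results, in the form stated by Almanza et al. [2021, Theorems D.1 and D.2].

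- Meyerson's algorithm has expected cost $O(\log n/\log\log n)\cdot\mathrm{OPT}$.
- For every $\lambda>1$, two online algorithms $A_1,A_2$ can be merged into one whose cost is at most $\min\{\frac\lambda{\lambda-1}\mathrm{cost}(A_1),\ \lambda\,\mathrm{cost}(A_2)\}$ on every input [Mahdian et al., 2012].

Let $A_1$ be Meyerson's algorithm, let $A_2$ be HEARKEN with parameter $\varepsilon/3$, and let $\lambda=1+\varepsilon/3$. Then $\lambda^2\le1+\varepsilon$ and $\lambda(\ln\frac3\varepsilon+10)=\ln\frac1\varepsilon+O(1)$. $\square$

## C Other Forms of Advice

PROOF OF THEOREM 3.6. Let $\mathcal S$ be the set of sites suggested so far. A new site enters with $y_s=u_s=0$, which preserves the invariant of Lemma 3.4.

As in Anand et al. [2022], we give suggested sites an additive boost. Let $\theta=\varepsilon/(15k)$. While processing $p$, put $\theta_s=\theta$ for $s\in\mathcal S_p$ and $\theta_s=0$ otherwise, and define
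$$y_s(r)=(y_s+\theta_s)\,e^{(r-d(p,s))^+/(\gamma f)}-\theta_s.$$
RAISE now takes $\rho_p$ to be the least $r\ge0$ with $\sum_{s\in B(p,r)}y_s(r)\ge1$, and sets $y\leftarrow y(\rho_p)$.

The proof of Lemma 3.2(i) is unchanged. The bound in Lemma 3.2(ii) gains the term $\sum_s\theta_s(\rho_p-d(p,s))^+\le\varepsilon\rho_p/15$. As in Section A.1, the expected cost is then at most $(1+\varepsilon)\sum_p\rho_p$.

For a site $c$, the quantity $\ln(y_c+\theta)$ never decreases and stays in $[\ln\theta,\ln(1+\theta)]$. It increases by $(\rho_p-d(p,c))^+/(\gamma f)$ whenever $c\in\mathcal S_p$. Hence
$$\sum_{p:\,c(p)=c}\big(\rho_p-d(p,c)\big)\le\gamma f\ln(1+1/\theta).$$
Sum over the chosen sites. $\square$

PROOF OF THEOREM 3.7. We process a client $p$ in continuous time, sweeping $r$ from $0$ to $\max_id(p,\mathcal S_i)$. Index $i$ is *losing* while $r<d(p,\mathcal S_i)$. Let $C_i$ be the total time for which $i$ has been losing, so that $C_i=C(\mathcal S_i)$ at the end. Put
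$$\eta=\frac1{2f\ell},\qquad W=\sum_ie^{-\eta C_i},\qquad\pi_i=\frac{e^{-\eta C_i}}W,\qquad\nu=\sum_{i\text{ losing}}\pi_i.$$

Two independent tokens start at uniformly random indices. A token on a losing index jumps to each non-losing index $j$ at rate $\eta\pi_j$. We open $\mathcal S_i$ when a token visits $i$. After the sweep, $p$ is assigned to the nearest open facility.

The derivative of $\pi_i$ is $-\eta(1-\nu)\pi_i$ if $i$ is losing, and $\eta\nu\pi_i$ otherwise. So $\pi$ solves the forward equation of a token, and each token has law $\pi$ at all times. Each token therefore jumps at expected rate $\eta\nu(1-\nu)$.

If $r$ is smaller than the service cost of $p$, both tokens are on losing indices when the sweep is at $r$. Apart from the initial $2f\ell$, the expected cost thus accrues at rate at most
$$\nu^2+2f\ell\,\eta\,\nu(1-\nu)=\nu.$$
Since $(\ln W)'=-\eta\nu$, and $W$ starts at $k$, the integral of $\nu$ is at most $C(\mathcal S_i)+(\ln k)/\eta$ for every $i$. $\square$

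## D The Deterministic Algorithm

Let $\delta=\varepsilon/2$, $w\equiv1/m$ and $\gamma=132/\delta^2$.

---
**Algorithm D.1** STEADFAST, on the arrival of $p$

1. Let $\rho_p\leftarrow$ RAISE$(p)$.
2. For every site $s$, let $r_s$ be the least radius with $y(B(s,r_s))\ge1/2$. Call ANCHOR$(s,r_s)$ with $2y$ in place of $y$.
3. If no open facility is within $(2+\delta)\rho_p$ of $p$, open one at $p$. Assign $p$ to the nearest open facility.

---

Let $Y$ be the final total weight, $G$ the final set of anchors, and $Q$ the set of clients opened in line 3. Let $y^p$ and $G^p$ be the weights and anchors when $p$ reaches line 3. Lemma 3.4 gives $|G|\le4Y$, and also
$$s\in D\subseteq\mathcal S\ \text{ and }\ y^p(D)\ge\tfrac12\quad\Longrightarrow\quad d(s,G^p)\le14\operatorname{diam}D.\tag{1}$$

**Lemma D.1.** $|Q|\le128\,Y/\delta$.

*Proof.* Write $B_p=B(p,\rho_p)$. For $p\in Q$ and $s\in B_p$, line 3 and (1) give
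$$\rho_p<d(s,G^p)\le28\rho_p.\tag{2}$$
In particular $\rho_p>0$. If $p$ precedes $p'$ in $Q$ and their balls meet, then $(2+\delta)\rho_{p'}<d(p,p')\le\rho_p+\rho_{p'}$. Hence $\rho_p>(1+\delta)\rho_{p'}$.

For $j\in\mathbb Z$, let $Q_j=\{p\in Q:2^j\le\rho_p<2^{j+1}\}$. By the last inequality, a site lies in at most $2/\delta$ of the balls of $Q_j$. Let $h_j(s)$ be the largest $y^p_s$ over $p\in Q_j$ with $s\in B_p$, or $0$ if there is no such $p$. Then
$$|Q_j|\le\sum_{p\in Q_j}y^p(B_p)\le\frac2\delta\,h_j(\mathcal S).$$
It suffices to show that $\sum_jh_j(\mathcal S)\le64Y$. Call a pair $(s,j)$ with $h_j(s)>0$ *far* if $d(s,G)>2^{j-6}$, and *near* otherwise.

*Far pairs.* By (2), a far pair has $2^{j-6}<d(s,G)\le2^{j+6}$. Each site is in at most $12$ far pairs, so these contribute at most $12Y$.

*Near pairs.* Order $G$ by a farthest-first traversal [Gonzalez, 1985]. Let $\lambda(g)$ be the distance from $g$ to its predecessors, with $\lambda=\infty$ for the first anchor. Every anchor is within $2^{j-6}$ of $N_j=\{g:\lambda(g)>2^{j-6}\}$. Hence, for a near pair $(s,j)$, the site $s$ belongs to
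$$D_{g,j}=\{s'\in B(g,2^{j-5}):h_j(s')>0\}$$
for some $g\in N_j$. Call $g\in N_j$ *active at scale $j$* if this set is nonempty.

Let $g$ be active. Let $p$ be the last client of $Q_j$ whose ball meets $D_{g,j}$, say at $s$. By (2), $d(s,G^p)>2^j>14\operatorname{diam}D_{g,j}$. Since weights only grow, (1) implies
$$h_j(D_{g,j})\le y^p(D_{g,j})<\tfrac12.$$
Also by (2), some anchor is at distance between $2^j$ and $56\cdot2^j$ from $s$. Its nearest point in $N_j$ is different from $g$ and within $57\cdot2^j$ of $g$. Call this point the *partner* of $g$.

Let $M_j=\{g:2^{j-6}<\lambda(g)\le2^{j+7}\}$. The points of $N_j\setminus M_j$ are more than $2^{j+7}$ apart. So the active ones among them have distinct partners, all in $M_j$. There are therefore at most $2|M_j|$ active anchors at scale $j$. Each anchor lies in at most $13$ of the sets $M_j$, so the near pairs contribute at most $13|G|\le52Y$. $\square$

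PROOF OF THEOREM 3.8. At most $132Y/\delta$ facilities are opened. By Lemma 3.2, $Y\le1+\sum_p\rho_p/(\gamma f)$. The total cost is thus at most $132f/\delta+(2+2\delta)\sum_p\rho_p$. By Lemma 3.3, this is at most
$$(2+\varepsilon)\,C(F)+O(\varepsilon^{-2})(1+\ln m)f|F|.\qquad\square$$

## E Lower Bounds: the Analysis

Throughout this section, $f=1$.

### E.1 Proof of Theorem 4.1

**The metric.** Given the sites $\mathcal S$ and a number $\xi\in(0,1/2]$, let $X=\mathcal S\cup(2^{\mathcal S}\times\mathbb N)$. We say that the point $(A,i)$ has *type* $A$. It is at distance $\xi$ from the sites of $A$. All other pairs of distinct points are at distance $2\xi$, so the triangle inequality holds.

The clients will be distinct points of $X\setminus\mathcal S$. A client is *missed* if no site of its type is open when it is served. Unless a facility is opened at the client itself, it pays at least $\xi$, and it pays $2\xi$ if it is missed. A facility at the client costs $1\ge2\xi$. Hence every algorithm satisfies
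$$\mathrm{cost}\ge\#\{\text{opened sites}\}+\xi n+\xi\cdot\#\{\text{missed clients}\}.\tag{3}$$

**The sites.** Set
$$\eta=\frac{\delta^2}\Lambda,\qquad R=\left\lfloor\sqrt{\frac{(1-2\delta)\ln m}\eta}\right\rfloor,\qquad T=R^2.$$
Let $V=[q]^R$ be a set of *vertices*. For $0\le j\le R$, a *level-$j$ group* is a maximal set of vertices that agree on their last $R-j$ coordinates. For $j\ge1$, it is the union of $q$ groups of level $j-1$, its *subgroups*.

Define integers $n_T=1$ and $n_{t-1}=\lceil n_t/(1-\eta)\rceil$, and let $K_0$ be a set of $n_0$ *keys*. The sites are the triples
$$(v,\sigma,\kappa)\in V\times\mathbb Z_q^R\times K_0.$$
We say that such a site *belongs to* the vertex $v$.

**Lemma E.1.** *There are at most $m$ sites, and $(1-3\delta)\ln m\le\eta T\le\ln m$.*

*Proof.* Unrolling the recursion gives $n_0\le(T+1)(1-\eta)^{-T}$. We have $\ln(T+1)\le R$ and $-\ln(1-\eta)\le(1+\delta)\eta$. So the logarithm of the number of sites is at most
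$$3R\ln q+(1+\delta)\eta T.$$
The first term is at most $\delta\ln m$, because $R\le\sqrt{(\ln m)/\eta}$ and $\ln m\ge9(\ln q)^2/(\delta^2\eta)$. The second is at most $(1-\delta)\ln m$, by the choice of $R$. Finally,
$$\eta T\ge(1-2\delta)\ln m-2\sqrt{\eta\ln m}\ge(1-3\delta)\ln m.\qquad\square$$

We pad $\mathcal S$ to size $m$ with sites that will belong to no client's type.

**The planted solution.** Draw independent uniform labels $\theta_i(v)\in\mathbb Z_q$, for $i\in[R]$ and $v\in V$. Independently, draw $K_0\supset K_1\supset\dots\supset K_T=\{\kappa^*\}$, where $K_t$ is a uniform subset of $K_{t-1}$ of size $n_t$. Let
$$F=\{(v,(\theta_1(v),\dots,\theta_R(v)),\kappa^*):v\in V\}.$$

**The clients.** There are $T$ rounds. Consider round $t=(i-1)R+j$, with $i,j\in[R]$. A site is *live* in this round if its key is in $K_{t-1}$.

Let $g$ be a level-$j$ group, with first vertex $v_g$. A site $(v,\sigma,\kappa)$ with $v\in g$ has, in this round, the *color*
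$$\sigma_i-\big(\theta_i(v)-\theta_i(v_g)\big)\in\mathbb Z_q.$$
For each map $a:\mathbb Z_q\to g$, define the type
$$A(g,a)=\bigcup_{c\in\mathbb Z_q}\{\text{live sites of color }c\text{ that belong to }a(c)\}.$$

Choose $\xi=\eta/(\varepsilon N|V|^{q-1})$, where the integer $N$ is large enough that $\xi\le1/2$. For every level-$j$ group $g$ and every map $a$, the round contains $N(|V|/|g|)^{q-1}$ new clients of type $A(g,a)$, presented in a fixed order. Thus $\xi$ times the number of clients of $g$ in the round is $\eta|g|/\varepsilon$.

The planted sites of $g$ are live, and they all have color $\theta_i(v_g)$. So $F$ meets every type, and for every outcome
$$|F|=|V|,\qquad C(F)=\xi n=\eta T|V|/\varepsilon.\tag{4}$$

**One group in one round.** Fix the algorithm's coins. For a round $t=(i-1)R+j$ and a level-$j$ group $g$, define three quantities.

- $z$ is the number of live sites of $g$ opened before the round, divided by $|g|$. We call these sites *old*.
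- $b$ is the number of sites of $g$ opened during the round, divided by $|g|$.
- $\mu$ is the fraction of the clients of $g$ in this round that are missed.

Let $\mathcal H$ consist of the sets $K_0,\dots,K_{t-1}$, the labels $\theta_1,\dots,\theta_{i-1}$, and the differences $\theta_i(v)-\theta_i(v')$ within each group of level $j-1$. This information determines the input before round $t$, and hence the old sites and $z$.

**Lemma E.2.** *Let $x_c$ be the fraction of the vertices of $g$ that have an old site of color $c$. If $z\le\Lambda$, then $\Pr[\max_cx_c>\delta\mid\mathcal H]\le\delta$.*

*Proof.* Let $o_v$ be the number of old sites of $v$. The quantity $|g|^2\sum_cx_c^2$ counts the triples $(v,v',c)$ such that both $v$ and $v'$ have an old site of color $c$.

If $v$ and $v'$ lie in different subgroups, then $\theta_i(v)-\theta_i(v')$ is uniform given $\mathcal H$. A fixed site of $v$ and a fixed site of $v'$ then have the same color with probability $1/q$. So this pair of vertices contributes at most $o_vo_{v'}/q$ in expectation.

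If they lie in the same subgroup, they contribute at most $o_v$. Each $v$ has $|g|/q$ such vertices $v'$. Therefore
$$\mathbb E\Big[\sum_cx_c^2\ \Big|\ \mathcal H\Big]\le\frac{z^2+z}q\le\frac{2\Lambda^2}q\le\delta^3.$$
Apply Markov's inequality. $\square$

The next lemma says that the algorithm must open many new sites, hold many old ones, or miss many clients.

**Lemma E.3.** $\ \mathbb E\big[\frac\Lambda\delta b+(1-\delta)z+\frac\mu\varepsilon\big]\ge(1-6\delta)\Lambda$.

*Proof.* Condition on $\mathcal H$. If $z>\Lambda$, the middle term suffices. Otherwise, with probability at least $1-\delta$, we have $x_c\le\delta$ for all $c$. It is enough to show that on this event the expression is at least $(1-5\delta)\Lambda$. This is clear if $b>\delta$, so assume $b\le\delta$.

Let $x'_c$ be the fraction of the vertices of $g$ that have an open live site of color $c$ at the end of the round. Then $x'_c\le x_c+b\le2\delta$ and $\sum_cx'_c\le z+\delta$.

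The type $A(g,a)$ has no open site exactly when, for every $c$, the vertex $a(c)$ has no open live site of color $c$. Using $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, we get
$$\mu\ge\prod_c(1-x'_c)\ge e^{-\zeta},\qquad\text{where }\zeta=(1+2\delta)(z+\delta).$$
Hence $\mu/\varepsilon\ge e^{\Lambda-1-\zeta}\ge\Lambda-\zeta$. Since $z\le\Lambda$ and $\Lambda\ge1$,
$$(1-\delta)z+\frac\mu\varepsilon\ge\Lambda-3\delta z-\delta(1+2\delta)\ge(1-5\delta)\Lambda.\qquad\square$$

**Summing up.** Let $Z$ be the number of opened sites. We bound it in two ways, with sums ranging over all rounds and their groups. Clearly $Z\ge\sum|g|\,b$.

Next, given $\mathcal H$, the key of each old site is absent from $K_t$ with probability $1-n_t/n_{t-1}\ge\eta$. An opened site loses its key in this way at most once. So $\mathbb E Z\ge\eta\sum|g|\,\mathbb Ez$.

Combine the two bounds with weights $\delta$ and $1-\delta$, and note that $\delta=\eta\Lambda/\delta$. By (3), (4) and Lemma E.3,
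$$\mathbb E[\mathrm{cost}]-C(F)\ge\eta\sum|g|\;\mathbb E\Big[\frac\Lambda\delta b+(1-\delta)z+\frac\mu\varepsilon\Big]\ge(1-6\delta)\Lambda\,\eta T|V|.$$

This holds for every outcome of the algorithm's coins, and so also on average over them. For an $(\alpha,1+\varepsilon)$-competitive algorithm, (4) bounds the averaged left side by $\alpha|V|+\eta T|V|$. With Lemma E.1, we conclude that
$$\alpha\ge\left(\ln\tfrac1\varepsilon-6\delta\Lambda\right)\eta T\ge\left(\ln\tfrac1\varepsilon-9\delta\Lambda\right)\ln m.\qquad\square$$

### E.2 Proof of Theorem 4.2

Besides the sites, $X$ contains infinitely many points of each type $A\subseteq\mathcal S$ and each *radius* $r\in(\xi,2\xi)$. Distances between distinct points are as follows.

- Two sites are at distance $2\xi$.
- Two points of radii $r$ and $r'$ are at distance $r+r'$.
- A point of type $A$ and radius $r$ is at distance $r$ from the sites of $A$, and $r+2\xi$ from the other sites.

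To check the triangle inequality, give the sites radius $0$. Each distance then equals the sum of the two radii plus an excess of $0$ or $2\xi$. A detour through a non-site adds more than $2\xi$ to this sum. A detour through a site adds at least $2\xi$, unless both endpoints are non-sites, in which case their excess is $0$.

The adversary always requests a new, unopened point whose type is the set of unopened sites. Its radius is smaller than that of every opened non-site, and is changed only after an opening. The adversary stops as soon as at least $m$ facilities are open.

If a client of radius $r$ triggers no opening, it pays more than $2r$. The margin stays the same until the next opening. While fewer than $m$ facilities are open, some site $s^*$ is unopened. This site belongs to all types so far, so $C(\{s^*\})$ is the sum of the clients' radii. If the algorithm stopped opening facilities, $\mathrm{cost}-2C(\{s^*\})$ would grow without bound. Hence the process ends.

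Let $s^*$ be a site that was unopened just before the last client, or any site if no client was needed. At most $m$ clients triggered an opening, and each has $2r<4\xi$. Thus
$$\mathrm{cost}\ge m+2C(\{s^*\})-4\xi m.$$
Comparing with $F=\{s^*\}$ gives $\alpha\ge(1-4\xi)m$. $\square$
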